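# Weights matrix selection and averaging with many responses: minimax prediction in Gaussian multivariate spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Miao, Fang, Zhu and Wang (2025) select and average spatial weights matrices to predict the mean of a multivariate spatial autoregressive model with $n$ units and a fixed number $q$ of responses. We determine the best achievable prediction risk for arbitrary $q$. We assume Gaussian data with well-conditioned covariances, a fixed number of bounded covariates whose coefficients have bounded mean square, and an interaction matrix of spectral norm at most $\rho<1$. There are at most $e^q$ row-normalized candidates, with bounded degrees and norms.

Although the interaction matrix has $q^2$ free entries, the minimax risk is of order $q\log\min(n,q)$. This holds on every strongly connected network whose nonzero weights are bounded below, with high probability over an i.i.d. covariate. For the directed cycle with identity error covariance we find the exact constant. Averaging a fixed number of weights matrices leaves the order unchanged. For the high-order model with $m\ge2$ matrices, whose interaction norms sum to at most $\rho$, the worst-case order rises to $q\min(n,q)^{\gamma/2}$, where $\gamma=\log m/\log(m/\rho)$. One estimator attains all these rates. We also prove oracle inequalities for Mallows selection and averaging for every $q$.

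## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) lets the response of each unit depend on the responses of its neighbors. Its estimation theory includes instrumental variables (Kelejian and Prucha, 1998) and quasi-maximum likelihood (Lee, 2004). The multivariate spatial autoregressive (MSAR) model treats $q$ responses jointly, with a $q\times q$ matrix $D$ of interactions (Yang and Lee, 2017; Zhu et al., 2020).

In applications the weights matrix is seldom known. Zhang and Yu (2018) developed Mallows type selection and averaging over a list of candidates. Miao et al. (2025) extended both methods to the MSAR model, with the aim of predicting the mean of the responses. They proved asymptotic optimality and selection consistency for fixed $q$. In their closing section they raise two further cases: large $q$, for which they suggest a diagonal $D$ or sparse regression coefficients, and candidate models that contain several weights matrices.

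Large $q$ does occur. Shi et al. (2025) analyze 112 indicators on 287 cities, using a diagonal $D$ and factor-structured errors. Other related results concern one response. Gupta and Robinson (2018) allow increasingly many weights matrices, and Hayes and Levin (2024) give lower bounds for estimating peer effects. Bellec (2018) and Peng (2025) give finite-sample bounds for combining affine and least squares estimators. We know of no minimax result for the MSAR model with a full interaction matrix of growing dimension.

Counting parameters suggests a prediction risk of order $q^2$ when $q\le n$. We show that the true order is far smaller, and we prove matching lower bounds. Throughout we assume Gaussian data, bounded covariates, and the norm bounds in Section 2, including $\|D\|\le\rho<1$. Our contributions are the following, where (1)–(3) allow up to $e^q$ candidates.

1. With bounded-degree candidates, a selection method has risk $O\{q\log\min(n,q)\}$. No method improves this order on any strongly connected network with weights bounded below and a typical i.i.d. covariate, even if the true matrix is given. We also determine the worst-case order at every level of network density.
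2. For the "left" matrix in the simulations of Miao et al., with $p$ centered i.i.d. covariates and identity error covariance, the minimax risk is asymptotic to
$$\frac{pq\log\min(n,q)}{2(1-\rho^2)\log(1/\rho)}.$$
3. For fixed $m$, an unknown average of $m$ candidates has the same order of risk. Giving each matrix its own interaction matrix replaces the logarithm by a power in the worst case, and we find the exact exponent.
4. The Mallows criteria of Miao et al. satisfy oracle inequalities for every $q$, without a correct candidate. Apart from the penalty, the remainder for selection among $K$ candidates is $q\log n+\log K$. If the covariance of the data is only known to be bounded and $q\ge\log n$, no predictor avoids a risk of order $q\log n$.

The upper bounds start from the fact that the mean matrix is nearly of low rank. This is familiar for matrix equations with a low-rank right-hand side (Beckermann and Townsend, 2017) and for stable linear systems (Goldenshluger, 1998). By itself it gives $q\log n$. The sharp rates also use the information about $D$ in the covariance of the data, and we extract it without assuming that $D$ is identified.

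Section 2 describes the model and the estimator. Sections 3 and 4 treat selection and averaging, Section 5 treats the high-order model, and Section 6 concludes. The proofs are in the Appendices.

## 2. Multivariate Spatial Autoregressive Model

Let $W_1,\dots,W_K$ be the candidates and put $W_0=I_n$. Consider
$$Y=\sum_{k\in I}W_kYD_k+XB+E,\qquad I\subset\{1,\dots,K\},\quad |I|\le m. \tag{1}$$
Here $Y,E\in\mathbb R^{n\times q}$, $X\in\mathbb R^{n\times p}$, $B\in\mathbb R^{p\times q}$ and $D_k\in\mathbb R^{q\times q}$. The set $I$ is unknown. The case $m=1$ is the model of Miao et al., and $m\ge2$ gives the high-order model.

Write $M=\mathbb EY$, $y=\operatorname{vec}(Y)$, $\mu=\operatorname{vec}(M)$ and $\Omega=\operatorname{cov}(y)$. We use $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

We fix $p$, $m$, $\rho\in(0,1)$ and $\kappa\ge(1-\rho)^{-2}$. The positive constants $c$, $C$ and $n_0$ depend only on quantities declared fixed. The integers $n\ge n_0$, $q\ge2$, $K\ge m$ and $h\ge1$ are arbitrary. We use the following conditions.

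**(C1)** Each candidate is nonnegative and row-normalized, has zero diagonal, and satisfies $\|W_k\|\le\kappa$. Each row of each $W_k^TW_l$, $0\le k,l\le K$, has at most $h$ nonzero entries. The entries of $X$ lie in $[-1,1]$.

**(C2)** The rows of $E$ are independent $N(0,\Sigma_e)$ vectors, and
$$\|\Sigma_e^{-1}\|\le\kappa,\qquad \|\Omega\|\le\kappa,\qquad \|B\|_F^2\le q,\qquad \sum_{k\in I}\|D_k\|\le\rho .$$

The number $h$ in (C1) measures density. It is bounded when all in-degrees and out-degrees are bounded, and $h=n$ imposes no sparsity. In (C2), the bound on $B$ lets every response have coefficients of constant size, and the bound on $\Omega$ is also assumed by Miao et al. Neither condition requires sparsity, low rank or identifiability of the $D_k$.

The map $Y\mapsto\sum_kW_kYD_k$ contracts the largest row norm by the factor $\rho$. Hence (1) has a unique solution, given by a Neumann series.

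Let $\mathcal P_m$ be the class of models (1) satisfying (C2). For a given design $(W_1,\dots,W_K,X)$, the minimax risk of a class $\mathcal P$ is
$$\mathcal R(\mathcal P)=\inf_{\widehat M}\sup_{\mathcal P}\mathbb E\|\widehat M-M\|_F^2 .$$
The infimum covers all predictors, and so all selection and averaging methods. When $X$ is random, risks are conditional on $X$. Put
$$s=\min(n,qh),\qquad t=q+\log K .$$

We now define the estimator. For a set $I$, let $\theta$ consist of matrices $\Gamma_{kl}\in\mathbb R^{q\times q}$ and $\Phi_k\in\mathbb R^{p\times q}$, where $k,l\in I\cup\{0\}$. Define
$$Q_\theta(Y)=\sum_{k,l}W_k^TW_lY\Gamma_{kl},\qquad \Lambda_\theta=\sum_kW_k^TX\Phi_k,\qquad U_\theta(Y)=Q_\theta(Y)-\Lambda_\theta .$$
Let $\mathcal C_I$ be the convex set on which $\Gamma_{lk}=\Gamma_{kl}^T$, $\|\Gamma_{kl}\|\le\kappa$, and the self-adjoint operator $Q_\theta$ has all eigenvalues at least $1/\kappa$.

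With $D_0=-I_q$, the true model corresponds to the point $\theta^*\in\mathcal C_I$ given by
$$\Gamma_{kl}=D_l\Sigma_e^{-1}D_k^T,\qquad \Phi_k=-B\Sigma_e^{-1}D_k^T .$$
Indeed, $Q_{\theta^*}$ has matrix $\Omega^{-1}$, and $U_{\theta^*}(Y)=Q_{\theta^*}(Y-M)$.

For a set $I'$ of candidates, an *instrument* $f$ consists of vectors $\beta_{kl}\in\mathbb R^q$ and a vector $e$ in the span of the columns of the $W_k^TX$, where $k,l\in I'\cup\{0\}$. The instruments form a linear space $\mathcal F_{I'}$. Put
$$f(Y)=\sum_{k,l}W_k^TW_lY\beta_{kl}+e,\qquad \lambda(f)=\sum_{k,l}\operatorname{tr}(W_k^TW_l)\beta_{kl},\qquad |f|^2=\sum_{k,l}\|\beta_{kl}\|^2 .$$
The matrix $U_{\theta^*}(Y)$ is centered, and its covariance with $Y$ is the identity. Therefore $\mathbb E\{U_{\theta^*}(Y)^Tf(Y)\}=\lambda(f)$. Our criterion is the largest standardized violation of these equations:
$$T(\theta)=\max_{|I'|\le2m}\ \sup_{0\ne f\in\mathcal F_{I'}}\frac{\|U_\theta(Y)^Tf(Y)-\lambda(f)\|}{\{\|f(Y)\|^2+t|f|^2\}^{1/2}} . \tag{2}$$
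Choose $\widehat I$ with $|\widehat I|\le m$ and $\widehat\theta\in\mathcal C_{\widehat I}$ to minimize $T$, up to an additive error of one. The *estimator of order $m$* is
$$\widehat M=Q_{\widehat\theta}^{-1}(\Lambda_{\widehat\theta}). \tag{3}$$

**Remark 1.** The moment equations are of score matching type (Hyvärinen, 2005; Forbes and Lauritzen, 2015). Up to scaling, the entries of $U_\theta(Y)$ are the conditional residuals used by Zhu et al. (2020). Controlling the largest violation follows the idea of the Dantzig selector (Candès and Tao, 2007). The function $T$ is a maximum of spectral norms of affine functions of $\theta$, so each $I$ requires one semidefinite program.

## 3. Model Selection of Spatial Weights Matrix

In this section $m=1$, so (2) selects one candidate and fits it.

**Theorem 3.1.** *Under Condition (C1), the estimator of order one satisfies*
$$\sup_{\mathcal P_1}\mathbb E\|\widehat M-M\|_F^2\le C(q+\log K)\min(q,\log s).$$

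The proof is in Appendix A. To show that this bound is also sharp on ordinary networks, we introduce one more condition.

**(C3)** The network $W_1$ is strongly connected, and its nonzero weights are at least a fixed $\eta>0$. The first column of $X$ consists of independent draws from a fixed law on $[-1,1]$ with mean zero and positive variance.

The network part of (C3) holds for every strongly connected graph of bounded degree with equal weights on neighbors. Examples are the left, left-right, rook and queen matrices on connected lattices.

**Theorem 3.2.**

*(i) For all $n\ge n_0$, $q\ge2$, $h$ and $K$, some design satisfying (C1) has $\mathcal R(\mathcal P_1)\ge cq\min(q,\log s)$.*

*(ii) Under Conditions (C1) and (C3), $\mathcal R(\mathcal P_1)\ge cq\log\min(n,q)$ with probability at least $1-Cn^{-1/2}$ over $X$.*

*Both bounds hold even if the true weights matrix and $\Sigma_e$ are known.*

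The proof is in Appendix B. For $\log K\le q$, Theorems 3.1 and 3.2 identify the worst-case risk at every density. For bounded $h$ they identify it on each network satisfying (C3). If also $q\le n$, the risk per response is of order $\log q$, and it does not decrease as more units are observed.

On the left matrix, which is the cyclic shift of the $n$ units, the constant can be found as well.

**Theorem 3.3.** *Let $K=1$ and let $W_1$ be the left matrix. Let the rows of $X$ be independent draws from a fixed law on $[-1,1]^p$ with mean zero and nonsingular covariance. Let $\mathcal P_1^\circ$ be the part of $\mathcal P_1$ with $\Sigma_e=I_q$. As $\min(n,q)\to\infty$,*
$$\frac{\mathcal R(\mathcal P_1^\circ)}{pq\log\min(n,q)}\ \longrightarrow_p\ \frac1{2(1-\rho^2)\log(1/\rho)} .$$

The proof is in Appendix C. The constant can be read from the expansion $M=\sum_jW_1^jXBD^j$. About $\log\min(n,q)/\{2\log(1/\rho)\}$ lags must be estimated, at a cost of $pq/(1-\rho^2)$ each. The later lags are either negligible or determined accurately enough by the covariance of the data.

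**Remark 2.** Miao et al. obtain invertibility by restricting the eigenvalues of $D$. That restriction alone does not give a logarithmic risk. Appendix B shows that nilpotent matrices with $\|D\|\le2$, with no bound on $\Omega$, can force a risk of order at least $q\min(n,q)$.

We next turn to the Mallows criterion and drop the assumption that some candidate is correct. Write $M_k(D,B)=\sum_{j\ge0}W_k^jXBD^j$.

**(C4)** $y\sim N(\mu,\Omega)$, where $\|\Omega\|\le\kappa$ and $\|\mu\|^2\le\kappa pnq$.

**(C5)** The fitted means are $\widetilde\mu_k=\operatorname{vec}M_k(\widehat D_k,\widehat B_k)$, where $\|\widehat D_k\|\le\rho$ and $\|X\widehat B_k\|_F\le(1+\kappa)\|y\|+\sqrt{pnq}$.

Condition (C5) does not require $\widehat D_k$ to converge. The fits of Miao et al. satisfy it once their estimate of $D$ is constrained to $\|D\|\le\rho$, because their $X\widehat B_k$ is a projection of $Y-W_kY\widehat D_k$.

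Let $L_k=\|\widetilde\mu_k-\mu\|^2$, and let $\widehat k$ minimize $\|y-\widetilde\mu_k\|^2+\pi_k$. The penalties $\pi_k$ may be any random variables, including those of Miao et al. Put $\bar\pi=\max_k|\pi_k|$ and
$$\mathcal M_k=\{\operatorname{vec}M_k(D,B):\ \|D\|\le\rho,\ \|B\|_F^2\le q\}.$$

**Theorem 3.4.**

*(i) Under Conditions (C1), (C4) and (C5), there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le C(q\log n+\log K)$ such that, for all $\epsilon\in(0,1]$,*
$$L_{\widehat k}\le(1+\epsilon)\min_kL_k+\zeta/\epsilon+3\bar\pi .$$
*If each $\widetilde\mu_k$ is a least squares fit over $\mathcal M_k$, then $\min_kL_k$ may be replaced by $\min_k\operatorname{dist}^2(\mu,\mathcal M_k)$.*

*(ii) Under Conditions (C1) and (C3), with probability at least $1-Cn^{-1/2}$ over $X$, every predictor has risk at least $cq\min(q,\log n)$ under some law $N(\mu,I_{nq})$ with $\mu\in\mathcal M_1$.*

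Part (i) is proved in Appendix D and part (ii) in Appendix B. By (i), Mallows selection is asymptotically optimal, however fast $q$ grows, provided that
$$\frac{\min_kL_k}{q\log n+\log K+\bar\pi}\longrightarrow_p\infty .$$
If candidate 1 is true, it is selected with probability tending to one whenever $\min_{k\ne1}L_k/(L_1+q\log n+\log K+\bar\pi)\to_p\infty$.

By (ii), the term $q\log n$ in the least squares version cannot be reduced when $q\ge\log n$. Compared with Theorem 3.1, this also measures the value of the covariance model. On the sparse networks of (C3), with $\log n\le q\le n$, it lowers the minimax risk from $q\log n$ to $q\log q$.

## 4. Model Averaging of Spatial Weights Matrix

Miao et al. interpret their weights through the matrix $\sum_kw_kW_k$. Let $\mathcal P_m^{\rm av}$ be the class in which the true weights matrix is such an average of at most $m$ candidates. It is the part of $\mathcal P_m$ with $D_k=w_kD$, where $w_k\ge0$ and $\sum_kw_k=1$.

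**Theorem 4.1.** *Under Condition (C1), the estimator of order $m$ satisfies*
$$\sup_{\mathcal P_m^{\rm av}}\mathbb E\|\widehat M-M\|_F^2\le C(q+\log K)\min(q,\log s).$$

The proof is in Appendix A. Since $\mathcal P_1\subset\mathcal P_m^{\rm av}$, Theorem 3.2 shows that this order is sharp for $\log K\le q$. The bound also holds if (2) is minimized only over parameters of $\mathcal P_m^{\rm av}$, in which case the procedure returns averaging weights.

The Mallows averaging method combines the fitted means instead. For $w$ in the probability simplex, put $\widetilde\mu(w)=\sum_kw_k\widetilde\mu_k$ and $L(w)=\|\widetilde\mu(w)-\mu\|^2$. Let $\widehat w$ minimize $\|y-\widetilde\mu(w)\|^2+\sum_kw_k\pi_k$.

**Theorem 4.2.** *Under Conditions (C1), (C4) and (C5), there is $\zeta\ge0$ with $\mathbb E\zeta\le CKq\log n$ such that, for all $\epsilon\in(0,1]$,*
$$L(\widehat w)\le(1+\epsilon)\inf_wL(w)+\zeta/\epsilon+3\bar\pi .$$

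The proof is in Appendix D. Asymptotic optimality follows when $\inf_wL(w)/(Kq\log n+\bar\pi)\to_p\infty$.

## 5. Comparison with the High-Order MSAR Model

For fixed $m$, the high-order model has only a constant multiple of the parameters of the first-order model. Its prediction risk can nevertheless be larger by a power of $q$.

**Theorem 5.1.** *Let $m\ge2$ and $\gamma=\log m/\log(m/\rho)$.*

*(i) Under Condition (C1), the estimator of order $m$ satisfies*
$$\sup_{\mathcal P_m}\mathbb E\|\widehat M-M\|_F^2\le C(q+\log K)\min(q,s^{\gamma/2}).$$

*(ii) For all $n\ge n_0$, $q\ge2$, $h\ge1$ and $K\ge m$, some design satisfying (C1) has*
$$\mathcal R(\mathcal P_m)\ge cq\min(q,s^{\gamma/2}).$$
*For $h=1$, the candidates in this design are permutation matrices.*

The two parts are proved in Appendices A and B. The gap arises because the weights matrices need not commute. An averaged matrix produces one term at lag $j$, whereas the high-order model produces $m^j$ terms with separate coefficients.

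For example, take $K=m=2$, $\rho=1/2$, $h=1$ and $q\le n$. On one and the same design, the averaged model has risk $O(q\log q)$ and the high-order model has risk of order $q^{5/4}$.

Theorems 4.1 and 5.1 concern the same estimator. It incurs the larger rate only when the true model is outside $\mathcal P_m^{\rm av}$. Searching over high-order models of bounded order therefore costs at most a constant factor in the first-order risk bound.

## 6. Concluding Remarks

Under (C1) and (C2), accurate prediction with many responses does not require a diagonal or sparse interaction matrix. On sparse networks the cost per response is logarithmic for one weights matrix or an average of a few. It can be polynomial when several matrices have separate interaction matrices.

Several questions remain. First, we do not claim that the dependence on $K$ is sharp when $\log K>q$, or in Theorem 4.2. Second, our lower bounds concern prediction risk and not the ratio $L_{\widehat k}/\min_kL_k$. Third, we do not know whether the estimator of Zhu et al. (2020) attains the rate $q\log q$. This matters in practice, because (3) has a constraint of dimension $nq$, and we have not studied it numerically. Finally, the exact constant is open for networks other than the directed cycle.

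## Appendix A. Proof of Theorems 3.1, 4.1 and 5.1(i)

The proof uses only that $\widehat\theta\in\mathcal C_{\widehat I}$ and $T(\widehat\theta)\le T(\theta^*)+1$. It therefore also applies when the search is restricted to a subset containing $\theta^*$.

We need two standard facts. First, for a standard normal vector $z$, a matrix $A$, a vector $a$ and $u\ge1$, with probability at least $1-4e^{-u}$,
$$|z^TAz-\operatorname{tr}A+a^Tz|\le C\sqrt{u(\|A\|_F^2+\|a\|^2)}+Cu\|A\| . \tag{A.1}$$
This combines the Hanson–Wright inequality (Rudelson and Vershynin, 2013) with the Gaussian tail bound.

Second, the unit sphere of a $d$-dimensional Euclidean space has a $1/4$-net of size at most $9^d$. The largest absolute value of a bilinear or quadratic form on unit vectors is at most twice its largest absolute value on such nets (Vershynin, 2018, Chapter 4).

**Step 1: uniform bounds for the instruments.** Let $V$ be the nonrandom quadratic form defined by $V(f)=\mathbb E\|f(Y)\|^2$ for fixed $f$. We claim that, for each $u\ge Ct$, with probability at least $1-e^{-u/2}$, all instruments in (2) satisfy
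$$\|U_{\theta^*}(Y)^Tf(Y)-\lambda(f)\|^2\le Cu\{V(f)+u|f|^2\}, \tag{A.2}$$
$$V(f)\le2\|f(Y)\|^2+Cu|f|^2 . \tag{A.3}$$

Write $y=\mu+\Omega^{1/2}z$. Conditions (C1) and (C2) give $\|\Omega\|+\|\Omega^{-1}\|\le C$. For a fixed $f$ and a unit vector $v\in\mathbb R^q$, we can write
$$f(Y)=f(M)+Hz,\qquad U_{\theta^*}(Y)v=H'z,$$
where $\|H\|\le C|f|$, $\|H'\|\le C$ and $V(f)=\|f(M)\|^2+\|H\|_F^2$. Two applications of (A.1) give
$$|v^T\{U_{\theta^*}(Y)^Tf(Y)-\lambda(f)\}|\le C\sqrt u\,\{V(f)+u|f|^2\}^{1/2}$$
and
$$\big|\|f(Y)\|^2-V(f)\big|\le C|f|\sqrt{uV(f)}+Cu|f|^2\le\tfrac14\{V(f)+C_1u|f|^2\},$$
for a constant $C_1\ge1$.

Equip each $\mathcal F_{I'}$ with the Euclidean norm $\{V(f)+C_1u|f|^2\}^{1/2}$, and take nets for $f$ and $v$. The dimensions are at most $Cq$, and there are at most $(K+1)^{2m}$ sets $I'$. The union bound thus involves at most $e^{Ct}$ events. Passing from the nets to the spheres doubles both bounds, which proves (A.2) and (A.3).

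**Step 2: spectral norm bounds.** On this event, $T(\theta^*)^2\le Cu^2/t$. For a unit vector $v$, let $f_v\in\mathcal F_{I\cup\widehat I}$ have
$$\beta_{kl}=(\widehat\Gamma_{kl}-\Gamma_{kl}^*)v,\qquad e=-(\Lambda_{\widehat\theta}-\Lambda_{\theta^*})v,$$
with absent coefficients set to zero. Then $f_v(Y)=\{U_{\widehat\theta}(Y)-U_{\theta^*}(Y)\}v$ and $|f_v|\le C$. Subtracting the moment equations at $\widehat\theta$ and $\theta^*$ cancels $\lambda(f_v)$, so
$$\|f_v(Y)\|^2\le\{T(\widehat\theta)+T(\theta^*)\}\{\|f_v(Y)\|^2+Ct\}^{1/2}.$$
Hence $\|f_v(Y)\|^2\le Cu^2/t$, and (A.3) gives $V(f_v)\le Cu^2/t$.

Define $\tau^2=\max\{t,\sup_vV(f_v)\}$. We have shown that $\Pr(\tau^2>Cu^2/t)\le e^{-u/2}$ for all $u\ge Ct$. Integration gives
$$\mathbb E\tau^2\le Ct . \tag{A.4}$$

Put $\Delta Q=Q_{\widehat\theta}-Q_{\theta^*}$ and
$$R=\Delta Q(M)-(\Lambda_{\widehat\theta}-\Lambda_{\theta^*})=Q_{\widehat\theta}(M-\widehat M).$$
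Let $G_1,\dots,G_d$ be a Frobenius-orthonormal basis of the span of the $W_k^TW_l$, where $k,l\in I\cup\widehat I\cup\{0\}$. Then $d\le(2m+1)^2$, and each row of each $G_i$ has at most $Ch$ nonzero entries. Write $\Delta Q(Y)=\sum_iG_iY\Delta_i$.

The linear map $Y\mapsto\Delta Q(Y)v$ has squared Frobenius norm $\sum_i\|\Delta_iv\|^2$. Since $\|\Omega^{-1}\|\le C$ and $f_v(M)=Rv$, we obtain $V(f_v)\ge\|Rv\|^2+c\sum_i\|\Delta_iv\|^2$. Thus
$$\|R\|\le\tau,\qquad \max_i\|\Delta_i\|\le C\tau . \tag{A.5}$$

**Step 3: from spectral norm to loss.** Suppose that $M=\sum_jX_jB_j$, where each $X_j\in\mathbb R^{n\times p}$ has entries in $[-1,1]$, $\|B_j\|_F\le\sqrt q\,a_j$, and $\sum_ja_j<\infty$.

Each matrix $\Delta Q(X_jB_j)$ has rank at most $dp$. We bound its Frobenius norm in two ways. Since $\|\Delta Q\|\le C$, it is at most $C\sqrt{nq}\,a_j$. Cauchy–Schwarz in each row gives $\|G_iX_j\|_F\le C\sqrt h$, so by (A.5) it is also at most $C\tau\sqrt{hq}\,a_j$. As $\tau\ge\sqrt q$,
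$$\|\Delta Q(X_jB_j)\|_*\le C\tau\sqrt s\,a_j .$$

Split $R=R_0+R_1$, where $R_1$ is the sum of these matrices over the $j$ with $\sqrt s\,a_j\le1$. Then
$$\operatorname{rank}R_0\le C\big(1+\#\{j:\sqrt s\,a_j>1\}\big).$$
If $\Pi$ projects onto the column space of $R_0$, then
$$\|R\|_F^2=\|\Pi R\|_F^2+\langle(I_n-\Pi)R,R_1\rangle\le\tau^2\operatorname{rank}R_0+\tau\|R_1\|_* .$$
Also $\|R\|_F^2\le q\tau^2$ and $\|\widehat M-M\|_F\le\kappa\|R\|_F$. Consequently
$$\|\widehat M-M\|_F^2\le C\tau^2\min\Big\{q,\ 1+\sum_j\min(1,\sqrt s\,a_j)\Big\}. \tag{A.6}$$

**Step 4: counting terms.** In $\mathcal P_1$ and $\mathcal P_m^{\rm av}$ we have $M=\sum_jW^jXBD^j$, with $W$ nonnegative and row-normalized. We may take $a_j=\rho^j$, and the sum in (A.6) is at most $C\log s$. With (A.4), this proves Theorems 3.1 and 4.1.

In $\mathcal P_m$, the terms of $M$ are
$$W_{k_\ell}\cdots W_{k_1}XBD_{k_1}\cdots D_{k_\ell},$$
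indexed by words $\alpha=k_1\cdots k_\ell$ with letters in $I$. Take $a_\alpha=\prod_i\|D_{k_i}\|$. Since $0<\gamma<1$, concavity gives $\sum_{k\in I}\|D_k\|^\gamma\le m(\rho/m)^\gamma=1$.

Consider the words with $\rho^{j+1}<a_\alpha\le\rho^j$. None is a prefix of another, because appending a letter multiplies $a_\alpha$ by at most $\rho$. Draw letters independently with probabilities $\|D_k\|^\gamma$, giving any remaining probability to an extra letter. The events that the sequence begins with these words are disjoint, so $\sum a_\alpha^\gamma\le1$. There are therefore at most $\rho^{-\gamma(j+1)}$ such words, and
$$\sum_\alpha\min(1,\sqrt s\,a_\alpha)\le\sum_{j\ge0}\rho^{-\gamma(j+1)}\min(1,\sqrt s\,\rho^j)\le Cs^{\gamma/2}.$$
This proves Theorem 5.1(i). ∎

## Appendix B. Proof of Theorems 3.2, 3.4(ii) and 5.1(ii)

In each construction, some responses follow a known model. The other responses load on their spatial lags through an unknown matrix $\Theta$.

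**Lemma B.1.** *Suppose that the data consist of variables whose law does not depend on $\Theta\in\mathbb R^{r\times q'}$, together with $Y'=Z\Theta+E'$. Here $Z\in\mathbb R^{n\times r}$ is a square-integrable function of the former variables, $E'$ is independent of them with independent $N(0,1)$ entries, and $r,q'\le q$. For any fixed $F\in\mathbb R^{n\times r}$, any $b>0$ and any estimator $\widehat F$,*
$$\sup_{\|\Theta\|\le b}\mathbb E\|\widehat F-F\Theta\|_F^2\ge q'\operatorname{tr}\big\{F^TF(\mathbb EZ^TZ+320qb^{-2}I_r)^{-1}\big\}.$$

*Proof.* Projecting onto a compact convex set, we may assume that $\widehat F=F\widehat\Theta$ with $\|\widehat\Theta\|\le b$.

Let $\varphi$ be the density of a matrix with independent $N(0,\sigma^2)$ entries, where $\sigma=b/(8\sqrt q)$. Under $\varphi$ we have $\mathbb E\|\Theta\|\le\sigma(\sqrt r+\sqrt{q'})\le b/4$, so $\Pr(\|\Theta\|\le b/2)\ge1/2$. Use the prior density $\psi^2$, where
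$$\psi(\Theta)=c_\psi\min\{1,(2-2\|\Theta\|/b)_+\}\sqrt{\varphi(\Theta)} .$$
It is supported on $\|\Theta\|\le b$, and $c_\psi^2\le2$. The cutoff is $2/b$-Lipschitz, so
$$\int\|\nabla\psi\|_F^2\le16b^{-2}+rq'\sigma^{-2}.$$
The prior is invariant under sign changes and permutations of rows and columns. Its information matrix is therefore $\iota I$, where $\iota=4(rq')^{-1}\int\|\nabla\psi\|_F^2\le320qb^{-2}$.

The Fisher information of the data for $\operatorname{vec}\Theta$ is $I_{q'}\otimes\mathbb EZ^TZ$. The matrix van Trees inequality (see Gill and Levit, 1995) states that the Bayes mean squared error matrix dominates the inverse of the sum of the mean Fisher information and the prior information. Taking the trace against $I_{q'}\otimes F^TF$ proves the lemma. ∎

In the models below, $Z$ is $W_1$ times $r$ columns of $Y$, $q'\ge q/2$, and $F=A=\mathbb EZ$. When $\|\Omega\|\le\kappa$, we have $\mathbb EZ^TZ\preceq A^TA+\kappa\|W_1\|_F^2I_r$. The risk is then at least
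$$\frac q2\sum_{j=1}^r\frac{\sigma_j(A)^2}{\sigma_j(A)^2+\nu},\qquad \nu=\kappa\|W_1\|_F^2+320qb^{-2}, \tag{B.1}$$
where $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values.

**The chain model.** Let $x$ be the first column of $X$. Take $\Sigma_e=I_q$, $b=\rho/(2\kappa)$ and $r\le q/2$. Define the first $r$ responses and the remaining block $Y'$ by
$$y_1=\sqrt q\,x+\varepsilon_1,\qquad y_{j+1}=bW_1y_j+\varepsilon_{j+1}\quad(j<r),\qquad Y'=W_1(y_1,\dots,y_r)\Theta+E' .$$
For $\|\Theta\|\le b$ we have $\|D\|\le2b\le\rho$ and $\|D\|\|W_1\|\le\rho$. Hence $\|\Omega\|\le(1-\rho)^{-2}\le\kappa$, and the model is in $\mathcal P_1$. Here
$$A=\sqrt q\,(W_1x,\ bW_1^2x,\ \dots,\ b^{r-1}W_1^rx). \tag{B.2}$$
The single large coefficient $\sqrt q$ is only a convenience. A rotation of the responses turns the first row of $B$ into a row of ones and changes neither the class nor the loss.

**Proof of Theorem 3.2(ii).** Let $r\le\max(1,c_0\log n)$, with $c_0$ small. Out-degrees are at most $1/\eta$, so fewer than $n$ units lie within directed distance $r-1$ of any unit $i$. By strong connectivity there are units $i_1,\dots,i_r$ at distances exactly $1,\dots,r$ from $i$.

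Let $V_i$ be the $n\times r$ matrix whose $j$th column is the $i$th row of $W_1^j$. Its rows $i_1,\dots,i_r$ form a triangular matrix whose $j$th diagonal entry is at least $\eta^j$. By the Cauchy–Binet formula, $\det V_i^TV_i\ge\eta^{r(r+1)}$. By concavity of $\log\det$, the same bound holds for $H=n^{-1}\sum_iV_i^TV_i$.

The columns of $V_i$ have norm at most one, so all eigenvalues of $H$ are at most $r$. Let $\lambda$ be the $\lceil r/2\rceil$th largest. If $\lambda\le1$, then $\det H\le(r\lambda)^{r/2}$. In all cases,
$$\lambda\ge\eta^{2(r+1)}/r\ge c_1^r,\qquad c_1=\eta^4/2 .$$

Let $\widehat H$ have entries $(W_1^jx)^T(W_1^lx)/n$, and let $\sigma_x^2$ be the variance of an entry of $x$. Then $\mathbb E\widehat H=\sigma_x^2H$. Since $\operatorname{var}(x^TGx)\le C\|G\|_F^2$ for every matrix $G$,
$$\mathbb E\|\widehat H-\sigma_x^2H\|_F^2\le Cr^2\kappa^{4r}/n .$$
For small $c_0$, Markov's inequality gives $\|\widehat H-\sigma_x^2H\|\le\sigma_x^2c_1^r/2$ with probability at least $1-Cn^{-1/2}$. On this event, (B.2) yields
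$$\sigma_j(A)^2\ge cnq(b^2c_1)^r,\qquad j\le\lceil r/2\rceil . \tag{B.3}$$

Take $r=\max\{1,\lfloor c_0\log\min(n,q)\rfloor\}$, decreasing $c_0$ if necessary. Then $r\le q/2$, and the right side of (B.3) is at least $c\max(n,q)$. Since $\|W_1\|_F^2\le n$, we have $\nu\le C\max(n,q)$. So (B.1) is at least $cqr$. ∎

**Proof of Theorem 3.4(ii).** Keep the means of the chain model, which lie in $\mathcal M_1$, and replace the covariance by $I_{nq}$. Lemma B.1 applies with the nonrandom matrix $Z=A$, so (B.1) holds with $\nu=320qb^{-2}$. Take $r=\max\{1,\lfloor\min(q/2,c_0\log n)\rfloor\}$. For small $c_0$, the right side of (B.3) is at least $cq$, and the risk is at least $cqr$. ∎

**A design for Theorems 3.2(i) and 5.1(ii).** An integer $r\le\min(q,C\sqrt n)$ is chosen below. Let
$$P_0=\big\lceil\max\{n/(2h+4),\ 2r,\ m+2\}\big\rceil,$$
and choose a prime $P\in[P_0,2P_0]$. Put $g=\min\{h,\lfloor(n-2)/(2P)\rfloor\}$, which is positive for $n\ge n_0$.

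Form $2P$ blocks of $g$ units, labelled $(\delta,i)\in\{0,1\}\times\mathbb Z_P$. At least two units are left over. Their number is at most $2n/(h+2)$ if $g=h$, and less than $2P+2$ otherwise. In both cases it is at most $4P$, so $gP\ge n/6$.

For $k\le m$, let each unit of block $(\delta,i)$ give weight $1/g$ in $W_k$ to each unit of block $(1-\delta,mi+k)$. Place the leftover units on a directed cycle. Put $W_k=W_1$ for $k>m$.

The map $i\mapsto mi+k$ permutes $\mathbb Z_P$. The candidates are therefore doubly stochastic and satisfy (C1), and $\|W_1\|_F^2\le6P$. For any fixed $b$,
$$\nu\le C(n/h+q)\le Cnq/s . \tag{B.4}$$

Let $\chi$ be the Legendre symbol modulo $P$. Set $x=\chi(i)$ on block $(\delta,i)$ and $x=0$ on the leftover units. The other columns of $X$ play no role. The sum $\sum_i\chi(i+a)\chi(i+a')$ equals $P-1$ if $a\equiv a'$ and $-1$ otherwise. So, for a fixed $d\not\equiv0$, any $r$ vectors with block values $\chi(di+a)$ and distinct residues $a$ have Gram matrix
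$$2g(PI_r-\mathbf 1\mathbf 1^T)\succeq gPI_r\succeq(n/6)I_r . \tag{B.5}$$

**Proof of Theorem 3.2(i).** Here $m=1$. Use the chain model with
$$r=\min\Big\{\lfloor q/2\rfloor,\ 1+\Big\lfloor\frac{\log s}{2\log(1/b)}\Big\rfloor\Big\}.$$
The vector $W_1^jx$ has block values $\chi(i+j)$. By (B.2) and (B.5), $\sigma_r(A)^2\ge nq/(6s)$. By (B.1) and (B.4), the risk is at least $cqr$, and $r\ge c\min(q,\log s)$. ∎

**Proof of Theorem 5.1(ii).** Put $b=\rho/m=m^{-1/\gamma}$. Let $\ell\ge0$ be the largest integer with
$$m^\ell\le s^{\gamma/2},\qquad 1+m+\dots+m^\ell\le q/2 .$$
Put $r=m^\ell$. Then $r\ge c\min(q,s^{\gamma/2})$ and $b^{2\ell}\ge1/s$.

Take $\Sigma_e=I_q$. Index the first responses by the words of length at most $\ell$ in the letters $1,\dots,m$, and set
$$y_\emptyset=\sqrt q\,x+\varepsilon_\emptyset,\qquad y_{\alpha k}=bW_ky_\alpha+\varepsilon_{\alpha k}.$$
The remaining responses are $Y'=Z\Theta+E'$, where $Z$ has the columns $W_1y_\alpha$ with $\alpha$ of length $\ell$, and $\|\Theta\|\le b$.

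Each $D_k$ has the entry $b$ at the positions $(\alpha,\alpha k)$, no two of which share a row or column. The matrix $D_1$ also contains $\Theta$, in rows and columns that are otherwise zero. Thus $\|D_k\|\le b$ and $\sum_k\|D_k\|\le\rho$. Since $\|W_k\|=1$, we have $\|\Omega\|\le(1-\rho)^{-2}$, and (C2) holds.

For $\alpha=k_1\cdots k_\ell$, the corresponding column of $A$ has block values
$$\sqrt q\,b^\ell\,\chi\Big(m^{\ell+1}i+m^\ell+\sum_{j=1}^\ell m^{j-1}k_j\Big).$$
The offsets run through $r$ consecutive integers, so they are distinct modulo $P$. By (B.5), $\sigma_r(A)^2\ge nq/(6s)$. Equations (B.1) and (B.4) give a risk of at least $cqr$. If $h=1$, then $g=1$ and the candidates are permutation matrices. ∎

**Proof of Remark 2.** Let $n$ be an odd prime, $W_1$ the left matrix, and $x$ the Legendre sequence. Use the chain model with $b=1$ and $r=\lfloor\min(n,q)/2\rfloor$. Then $D$ is nilpotent and $\|D\|\le2$. Moreover,
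$$A^TA\succeq(nq/2)I_r,\qquad \mathbb EZ^TZ-A^TA=\operatorname{diag}(n,2n,\dots,rn)\preceq nqI_r .$$
Lemma B.1 gives a risk of at least $cqr$. ∎

## Appendix C. Proof of Theorem 3.3

Write $W=W_1$. Here $h=1$, $s=\min(n,q)$ and $t=q$. All $o(\cdot)$ terms are in probability over $X$ and uniform in the parameters.

Let $J\to\infty$ with $J=O(\log n)$, and let $\Pi_J$ project onto the columns of $\mathcal X_J=(X,WX,\dots,W^{J-1}X)$. Each entry of $n^{-1}\mathcal X_{2J}^T\mathcal X_{2J}$ has variance $O(1/n)$. This matrix is therefore within $o(1)$ in spectral norm of $I_{2J}\otimes\Sigma_X$, where $\Sigma_X$ is the covariance of a row of $X$.

Put $\omega_d=\operatorname{tr}(\Pi_JW^d)$ for $d\in\mathbb Z$. Then $|\omega_d|\le pJ$, and $\omega_0=pJ$ with probability tending to one. For fixed $d\ne0$, the matrix $(\mathcal X_J^T\mathcal X_J)^{-1}\mathcal X_J^TW^d\mathcal X_J$ is within $o(1)$ of a block shift with trace zero. Hence $\omega_d=o(J)$. By dominated convergence, for each fixed $\varrho\in(0,1)$,
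$$\sum_{j,l\ge0}\varrho^{j+l}\omega_{j-l}=\{1+o(1)\}\frac{pJ}{1-\varrho^2}, \tag{C.1}$$
and the same holds with $|\omega_{j-l}|$. Fix $\epsilon\in(0,1)$.

**Upper bound.** Minimize (2) over the parameters of $\mathcal P_1^\circ$, obtaining $\widehat D$, $\widehat B$ and $\widehat M$. On this class,
$$Q_\theta(Y)=Y(I_q+DD^T)-WYD-W^TYD^T .$$
The matrices $I_n$, $W$ and $W^T$ are Frobenius-orthogonal, each with norm $\sqrt n$. So (A.5) gives $\|\widehat D-D\|\le\min(2,C\tau/\sqrt n)$. Since $\tau\ge\sqrt q$,
$$\sqrt{nq}\,\|\widehat D-D\|\le C\tau\sqrt s .$$
We also have $\|M\|_F+\|XB\|_F\le C\sqrt{nq}$ and
$$X(\widehat B-B)=(\widehat M-M)-W(\widehat M-M)\widehat D-WM(\widehat D-D).$$
With (A.6), this gives $\|X(\widehat B-B)\|_F\le C\tau\sqrt s$. It follows that
$$\|X\widehat B\widehat D^j-XBD^j\|_F\le C(j+1)\rho^j\tau\sqrt s .$$

Take $J=\lceil(1+\epsilon)\log s/\{2\log(1/\rho)\}\rceil$, and use the predictor $\Pi_JY+(I_n-\Pi_J)\widehat M$. Its error has two orthogonal parts. The part $(I_n-\Pi_J)(\widehat M-M)$ involves only the lags $j\ge J$. By (A.4), its expected squared norm is at most $CJ^2\rho^{2J}qs\le CqJ^2s^{-\epsilon}=o(q)$.

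For the other part, $Y-M=\sum_jW^jED^j$ and (C.1) give
$$\mathbb E\|\Pi_J(Y-M)\|_F^2=\sum_{j,l\ge0}\omega_{j-l}\operatorname{tr}\{(D^l)^TD^j\}\le\{1+o(1)\}\frac{pqJ}{1-\rho^2}.$$

**Lower bound.** Fix $\varrho\in(0,\rho)$. Put $b=\rho-\varrho$ and $J=\lfloor(1-\epsilon)\log s/\{2\log(1/\varrho)\}\rfloor$. Take $J$ blocks of $p$ responses and a remaining block $Y'$, with
$$Y_1=\sqrt{q/p}\,X+E_1,\qquad Y_{j+1}=\varrho WY_j+E_{j+1},\qquad Y'=\varrho WY'+Z\Theta+E',$$
where $Z=W(Y_1,\dots,Y_J)$ and $\|\Theta\|\le b$. Then $\|D\|\le\varrho+b=\rho$, so the model is in $\mathcal P_1^\circ$.

Apply Lemma B.1 to $(I_n-\varrho W)Y'$, with $A=\mathbb EZ$ and $F=(I_n-\varrho W)^{-1}A$. The smallest eigenvalue of $A^TA$ is at least $cnq\varrho^{2J}\ge cnqs^{\epsilon-1}$. The quantity $\nu$ in (B.1) is $O(nq/s)$. Hence $A^TA+\nu I\preceq\{1+o(1)\}A^TA$.

The projection onto the columns of $A$ is $W\Pi_JW^T$. By (C.1), the risk is at least
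$$\{1-o(1)\}(q-pJ)\operatorname{tr}\{(I_n-\varrho W^T)^{-1}(I_n-\varrho W)^{-1}W\Pi_JW^T\}=\{1-o(1)\}\frac{pqJ}{1-\varrho^2}.$$
Letting $\epsilon\downarrow0$ and $\varrho\uparrow\rho$ makes the two bounds agree. ∎

## Appendix D. Proof of Theorems 3.4(i) and 4.2

Put $\xi=y-\mu$ and $J=\lceil C_2\log n\rceil$. Consider the vectorized matrices whose columns lie in the column span of $(X,W_kX,\dots,W_k^{J-1}X)$. Let $\mathcal V_k$ be the span of these vectors and $\mu$. It is nonrandom and has dimension at most $pqJ+1$. Let $\Pi^{(k)}$ project onto it.

A nonnegative row-normalized matrix has spectral norm at most $\sqrt n$. For a large constant $C_2$, Condition (C5) therefore gives
$$\operatorname{dist}(\widetilde\mu_k,\mathcal V_k)\le\frac{\sqrt n\,\rho^J}{1-\rho}\|X\widehat B_k\|_F\le\delta,\qquad \delta=\frac{\|y\|+\sqrt{nq}}n .$$
Every point of $\mathcal M_k$ is also within $\delta$ of $\mathcal V_k$.

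For any vector $a$ within $\delta$ of $\mathcal V_k$, we have $|\xi^T(a-\mu)|\le\|\Pi^{(k)}\xi\|\|a-\mu\|+\|\xi\|\delta$. Hence
$$\big|\|y-a\|^2-\|\xi\|^2-\|a-\mu\|^2\big|\le\frac\epsilon3\|a-\mu\|^2+\frac{\zeta}{3\epsilon}, \tag{D.1}$$
where $\zeta=9\max_k\|\Pi^{(k)}\xi\|^2+6\|\xi\|\delta$.

By (A.1) and a union bound, $\mathbb E\max_k\|\Pi^{(k)}\xi\|^2\le C(q\log n+\log K)$. By (C4), $\mathbb E(\|\xi\|\delta)\le Cq$. This gives the stated bound on $\mathbb E\zeta$.

The definition of $\widehat k$ and (D.1) give, for every $k$,
$$(1-\epsilon/3)L_{\widehat k}\le(1+\epsilon/3)L_k+\frac{2\zeta}{3\epsilon}+2\bar\pi .$$
Dividing by $1-\epsilon/3$ proves the inequality in Theorem 3.4(i). For least squares fits, $\|y-\widetilde\mu_k\|\le\|y-a\|$ for all $a\in\mathcal M_k$. The same argument then applies with $L_k$ replaced by $\|a-\mu\|^2$.

For Theorem 4.2, every $\widetilde\mu(w)$ is within $\delta$ of $\mathcal V_1+\dots+\mathcal V_K$. The projection $\Pi$ onto this space satisfies $\mathbb E\|\Pi\xi\|^2\le\kappa K(pqJ+1)$. Thus (D.1) holds for all $a=\widetilde\mu(w)$, with $\zeta=9\|\Pi\xi\|^2+6\|\xi\|\delta$. Comparing the criterion at $\widehat w$ and at an arbitrary $w$ completes the proof. ∎
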